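# A note on the approximate universality of first order quasi-stationary Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** First order quasi-stationary Mean Field Games are known to have solutions when the Aubry set is a single point independent of the population. We show that, on a torus of dimension at least two, this structure does not restrict the macroscopic motion of the agents. For the quadratic Hamiltonian and every $\varepsilon>0$, we construct one smooth, strictly monotone, potential coupling with a fixed Aubry point such that every 1-Lipschitz curve of probability measures is followed forever by some solution. Here "followed" means within distance $\varepsilon$, up to a time change whose slope is within $\varepsilon$ of 1. A periodic curve chosen in advance is followed by all solutions starting in an open set. The coupling has to depend on $\varepsilon$, because solutions starting close enough to the equilibrium converge to it.

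*Keywords:* Mean Field Games, weak KAM theory, long time behavior, universality.

*Mathematics Subject Classification:* 35B40, 35Q89, 49N80, 37J51.

## 1. Introduction

Mean Field Games (MFG), which originate in the work of Lasry and Lions [13] and of Huang, Malhamé and Caines [11], describe a continuum of agents who correctly anticipate the motion of the population. In the quasi-stationary model of Mouzouni [14], see also [4], there is no anticipation. At each time $t$, an agent freezes the current distribution $m(t)$, solves an ergodic control problem in this environment, and uses the optimal feedback for an instant. For deterministic dynamics and a quadratic Hamiltonian, one obtains on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ the system
$$
\begin{cases}
\tfrac12|Du(t)|^2+\alpha(t)=F(x,m(t)) & \text{in }\mathbb T^d,\ \forall t\ge0,\\
\partial_tm-\operatorname{div}(m\,Du(t))=0 & \text{in }\mathbb T^d\times(0,\infty),\\
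m(0)=m_0 .
\end{cases}\tag{1.1}
$$

Camilli, Marchi and Mendico [5, Theorem 3.2] proved existence for systems of this type, assuming that along each continuous curve of measures the Aubry sets have exactly one common point. Their model case [5, Example 3.3(i)] is a coupling with $F(0,m)=0<F(x,m)$ for $x\ne0$. The distribution they obtain is Lipschitz in time and has a bounded density on bounded time intervals. Hu [10] treated contact Hamiltonians and recovered such solutions in a vanishing discount limit.

In the model case every agent plans, at every time, to go to the origin and stay there. One therefore expects that the existence theorem can be improved to a description of the dynamics. For agents with foresight, Bardi and Kouhkouh [2] showed in $\mathbb R^d$ that a set of minima of $F$ independent of $m$ attracts the population as the horizon grows. For the second order quasi-stationary system with monotone coupling and quadratic Hamiltonian, Mouzouni [14] proved convergence to equilibrium from nearby data and left general data open. We know of no earlier result on the long time behavior of (1.1).

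The aim of this paper is to show how little the fixed Aubry point implies. Local convergence does hold (Proposition 3.4). However, for $d\ge2$ and every $\varepsilon>0$, there is a single coupling in the model class whose solutions are $\varepsilon$-dense among **all** 1-Lipschitz curves of measures, uniformly on $[0,\infty)$ and up to a time change with slope close to 1 (Theorem 3.1). On a bounded interval fixed in advance, no time change is needed. The coupling is a smooth, symmetric, nonnegative pair interaction, and it is strictly monotone. We do not treat $d=1$, and we do not know whether the time change can be removed on $[0,\infty)$.

The construction uses the fact that the direction chosen by a myopic agent depends on the cost of places that nobody visits. Monotonicity hardly constrains these costs. We shut a small part of the population in rooms whose cheapest exit moves away as the agents approach it. These agents form a clock and an analog computer. The computer reads an infinite list of instructions from the initial datum and raises moving hills in the value function. The other agents are carried on the slopes of these hills.

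We borrow three ideas: the approximation of flows by recurrent networks (Funahashi and Nakamura [9]), the iteration of a map by a differential equation (Branicky [3]), and the covering argument for topological horseshoes (see [12]). Universality results for other equations go back at least to Poláčik [15]; see also Tao [16].

Section 2 contains the estimates on the Hamilton-Jacobi equation. Section 3 states and proves the results on (1.1).

## 2. The ergodic Hamilton-Jacobi equation: hills and doors

We endow the set $\mathcal P(\mathbb T^d)$ of probability measures with the Kantorovich-Rubinstein distance $\mathbf d_1$. We write $|x|$ for the distance to $0$, $B_r=B(0,r)$, and $\hat z=z/|z|$ for $z\in\mathbb R^d\setminus\{0\}$. Our assumptions are the following.

**(F)** $F(x,m)=V(x)+\int k(x,y)\,m(dy)$, where $V$ and $k$ are smooth and nonnegative, $V$ vanishes exactly at $0$, $D^2V(0)>0$, and $k(0,\cdot)\equiv0$.

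**(M)** $k$ is symmetric, and $\iint k\,d\pi\,d\pi>0$ for every nonzero signed measure $\pi$ of total mass zero.

Assumption **(F)** is a smooth case of [5, Example 3.3(i)]. Under **(M)**, $F$ is the derivative of a strictly convex functional, and so it is strictly monotone in the sense of Lasry and Lions.

Under **(F)**, for every $m$ the critical value is $0$ and the Aubry set is $\{0\}$. Up to constants, the only viscosity solution of $\frac12|Du|^2=F(\cdot,m)$ is the Peierls barrier
$$
u[m](x)=h^m(0,x)=\inf\Big\{\int_0^1\sqrt{2F(\gamma,m)}\,|\dot\gamma|\,ds:\ \gamma(0)=x,\ \gamma(1)=0\Big\}.\tag{2.1}
$$
For this and for the next three standard facts, see [6, 8].

- At a point of differentiability $x\neq0$, a minimizing path leaves in the direction $-Du[m](x)$. Suitably parametrized, it solves $\ddot\gamma=D_xF(\gamma,m)$ with $|\dot\gamma|^2=2F$.
- On any small ball, $u[m]$ is semiconcave, with a constant depending only on the radius and on the $C^2$ norm of $F(\cdot,m)$ on the doubled ball.
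- If equi-semiconcave functions $u_n$ converge uniformly to $u$ and $x_n\to x$, then $Du_n(x_n)\to Du(x)$ whenever these gradients exist.

**Proposition 2.1.** *Assume **(F)**. There is $C>0$ such that, for all $x,m,m'$,*
$$
\frac{|x|^2}{C}\le F(x,m)\le C|x|^2,\qquad \frac{|x|^2}{C}\le u[m](x)\le C|x|^2,\qquad u[m]\le e^{C\mathbf d_1(m,m')}u[m'].
$$

*Proof.* Since $k\ge0$ and $k(0,\cdot)=0$, we have $D_xk(0,\cdot)=0$. Hence $k+|D_yk|\le C|x|^2$. This gives the bounds on $F$, and also $F(x,m)\le(1+C\mathbf d_1(m,m'))F(x,m')$. The claims on $u$ follow from (2.1). ∎

**Definition 2.2.** Fix $\rho\in(0,1/10)$. A *hill* is either the zero function or a smooth $U:\mathbb T^d\to[0,\infty)$ such that:

- $U=0$ on $B_{2\rho}$;
- $U$ has exactly one critical point in $\{U>0\}$;
- any two points of $\{U=0\}$ are joined by a rectifiable path in that set.

The next result says that every hill is almost a Peierls barrier.

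**Proposition 2.3.** *Let $\mathcal U$ be a set of hills, compact in $C^3$, and let $\eta>0$. There is $\sigma>0$ with the following property. If $F$ satisfies **(F)**, $m\in\mathcal P(\mathbb T^d)$, $U\in\mathcal U$ and*
$$
\big\|F(\cdot,m)-\tfrac12|DU|^2\big\|_{C^2(\{|x|\ge\rho\})}\le\sigma,\qquad u[m]\le\sigma\ \text{ on }\partial B_\rho,
$$
*then $|Du[m]-DU|\le\eta$ at every point of differentiability in $\{|x|\ge2\rho\}$.*

*Proof.* Take a sequence of counterexamples with $\sigma\to0$. Call the costs $F_n$ and the barriers $u_n$. We may assume that the hills converge in $C^3$ to a hill $U$. The $u_n$ are equi-Lipschitz and locally equi-semiconcave in $\{|x|>\rho\}$. To reach a contradiction, it is thus enough to prove that $u_n\to U$ pointwise there.

Let $x$ be a point other than the top of the hill. Follow $-DU$ from $x$ until $\{U=0\}$ is arbitrarily close, reach this set by a short segment, and continue inside it to $\partial B_\rho$. Using this fixed path gives $\limsup u_n(x)\le U(x)$. The inequality extends to the top by equicontinuity.

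Conversely, for $s>0$ we have $\sqrt{2F_n}\ge(1-o(1))|DU|$ on $\{s\le U\le\max U-s\}$. Every path from $x$ to $\partial B_\rho$ therefore costs at least $U(x)-2s-o(1)$. ∎

We now consider a room $B_1$ surrounded by a wall $B_2\setminus B_1$, which is cheapest to cross at the *door* $\hat q$. Fix $W\in C^\infty(\mathbb R)$, positive on $(1,2)$ and zero elsewhere, and set
$$
P_q(z)=\frac{\hat q-z}{|\hat q-z|},\qquad q\ne0,\ |z|<1.
$$

**Proposition 2.4.** *For every $\eta>0$ there is $\sigma\in(0,1/4)$ with the following property. Let $a\ge|q|\ge1/4$ and $\lambda\ge a/\sigma$, and let $\Phi\in C^\infty(\overline B_2)$ satisfy*
$$
\big|\Phi(z)-\tfrac12-\lambda W(|z|)(a-q\cdot\hat z)\big|\le\sigma\ \text{ in }B_2,\qquad |D\Phi|\le\sigma\ \text{ in }B_1.
$$
*Let $u\in C(\overline B_2)$ be a viscosity solution of $\frac12|Du|^2=\Phi$ in $B_2$ whose oscillation on $\partial B_2$ is at most $\sigma$. Then $|Du+P_q|\le\eta$ at every point of differentiability in $B_{1/2}$.*

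*Proof.* Since $\Phi>0$, $u$ is the value of the exit problem with weight $\sqrt{2\Phi}$ and terminal cost $u|_{\partial B_2}$. Set
$$
g(z)=\sqrt{1+2\lambda W(|z|)(a-q\cdot\hat z)},\qquad g_0(r)=g(r\hat q).
$$
Then $g(z)\ge g_0(|z|)\ge1$ and $|\sqrt{2\Phi}-g|\le2\sigma$.

Consider an optimal path from $z\in B_{1/2}$, parametrized by arclength. Let $\ell$ be its length and $z_r$ its first point of norm $r$. Its running cost is at least $(1-2\sigma)\ell+\int_1^2(g(z_r)-1)\,dr$. Comparison with the broken line through $z,\hat q,2\hat q$ yields
$$
(1-2\sigma)\ell+\int_1^2\big(g(z_r)-g_0(r)\big)\,dr\le|z-\hat q|+1+6\sigma.\tag{2.2}
$$
Moreover, since $a\le\sigma\lambda$,
$$
g(z_r)-g_0(r)=\frac{\lambda W(r)|q|\,|\hat z_r-\hat q|^2}{g(z_r)+g_0(r)}\ge\frac{W(r)\,|\hat z_r-\hat q|^2}{8\sqrt{\lambda^{-2}+4\sigma W(r)}}.
$$

Take a sequence of counterexamples with $\sigma\to0$, so that $\lambda\to\infty$. Along a subsequence, $z$, $\hat q$, $\ell$ and the paths converge. We keep the same names for the limits. By (2.2) and Fatou's lemma, the limit path contains $r\hat q$ for a.e. $r\in(1,2)$, and hence it contains $\hat q$. It is 1-Lipschitz, it ends on $\partial B_2$, and $\ell\le|z-\hat q|+1$. It must therefore begin with the segment from $z$ to $\hat q$, run at unit speed.

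In $B_1$ the curvature of the optimal paths is $O(\sigma)$, so their initial directions converge to $P_q(z)$. Since $|Du|=1+O(\sigma)$ there, this is a contradiction. ∎

## 3. The quasi-stationary Mean Field Games system: approximate universality

Under **(F)** we have $\alpha=0$ and, up to a constant, $u(t)=u[m(t)]$. By a *solution* of (1.1) we thus mean a curve $m\in C([0,\infty);\mathcal P(\mathbb T^d))$, with density bounded on bounded time intervals, that satisfies in the sense of distributions
$$
\partial_tm-\operatorname{div}\big(m\,Du[m(t)]\big)=0,\qquad m(0)=m_0.\tag{3.1}
$$
By the superposition principle [1, Theorem 8.2.1], $m(t)$ is the law of $X(t)$ for a random Lipschitz curve $X$ solving $\dot X=-Du[m(t)](X)$ for a.e. $t$. Since $m(t)$ has a density, the gradient exists at $X(t)$ for a.e. $t$. We call these curves *agents*.

Let $\mathcal C$ be the set of 1-Lipschitz curves $\mu:[0,\infty)\to(\mathcal P(\mathbb T^d),\mathbf d_1)$. We say that $m$ *$\varepsilon$-shadows* $\mu$ if there is a Lipschitz function $\tau$ such that
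$$
\tau(0)=0,\qquad|\dot\tau-1|\le\varepsilon\ \text{ a.e.},\qquad \mathbf d_1\big(m(t),\mu(\tau(t))\big)\le\varepsilon\quad\forall t\ge0.
$$

**Theorem 3.1.** *Let $d\ge2$ and $\varepsilon\in(0,1)$, and let $\mu_*\in\mathcal C$ be periodic. There is a coupling $F$ satisfying **(F)** and **(M)** for which the following properties hold.*

*i) Every $\mu\in\mathcal C$ is $\varepsilon$-shadowed by a solution of (1.1) with $m_0\in C^\infty(\mathbb T^d)$.*

*ii) There is a nonempty open set $\mathcal O\subset\mathcal P(\mathbb T^d)$ such that every solution with $m_0\in\mathcal O$ $\varepsilon$-shadows $\mu_*$.*

**Remark 3.2.** Given $T$, apply the theorem with $\varepsilon/(1+T)$. Then every $\mu\in\mathcal C$ is within $\varepsilon$ of a solution on $[0,T]$, with no time change. Replacing $F$ by $L^2F$ speeds up solutions by the factor $L$, so the Lipschitz constant 1 is only a normalization. In particular, as $F$ ranges over the couplings satisfying **(F)** and **(M)**, the solutions are dense in $C([0,T];\mathcal P(\mathbb T^d))$.

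**Example 3.3.** (i) Take $\mu_*$ constant and equal to the Lebesgue measure. For an open set of data, which includes smooth positive densities, the population stays $\varepsilon$-close to uniform forever, although every agent is always heading for the origin.

(ii) Take $\mu\in\mathcal C$ that returns infinitely often to every nonempty open subset of $\mathcal P(\mathbb T^d)$. The corresponding solution has an $\omega$-limit set that is $\varepsilon$-dense in $\mathcal P(\mathbb T^d)$.

No coupling works for all $\varepsilon$. Indeed, by the next result, a curve that starts at $\delta_0$ and settles elsewhere cannot be shadowed with arbitrary accuracy.

**Proposition 3.4.** *Assume **(F)**. There are $\varepsilon_0,c,C>0$ such that every solution with $\mathbf d_1(m_0,\delta_0)\le\varepsilon_0$ satisfies $\operatorname{supp}m(t)\subset\{|x|\le Ce^{-ct}\}$ for all $t\geq 0$.*

*Proof.* Let $E(t)=\int u[m(t)]\,dm(t)$. By Proposition 2.1, the $\mathbf d_1$-speed of $m$ is at most $\int\sqrt{2F}\,dm\le C\sqrt E$. By the same proposition, along each agent the Lipschitz function $g(t)=u[m(t)](X(t))$ satisfies
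$$
\dot g\le C\sqrt E\,g-2F(X,m)\le(C\sqrt E-3c)\,g\quad\text{a.e.}
$$
for some $c>0$. Averaging over the agents gives $\dot E\le(C\sqrt E-3c)E$. If $\varepsilon_0$ is small, then $C\sqrt{E(0)}<c$ and $E$ is nonincreasing. Hence $g(t)\le e^{-2ct}g(0)$, and the claim follows. ∎

The proof of Theorem 3.1 requires two lemmas. The first one replaces continuous dependence on the initial datum, which we do not assume for (3.1). Let $u^\nu[m]$ be the convolution of $u[m]$ with a standard mollifier supported in $B_\nu$, and let $u^0=u$. A *$\nu$-solution* is a solution of (3.1) with $u^\nu$ in place of $u$.

**Lemma 3.5.** *Assume **(F)**. For $\nu>0$, every bounded probability density $m_0$ gives a unique $\nu$-solution, which depends $\mathbf d_1$-continuously on $m_0$, locally uniformly in time. If $\nu_n\to0$, any sequence of $\nu_n$-solutions with uniformly bounded initial densities has a subsequence converging locally uniformly to a solution of (1.1).*

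*Proof.* By Proposition 2.1, $Du^\nu[m](x)$ is Lipschitz in $(x,m)$. The first claim is then the classical well-posedness of continuity equations with such a drift [7].

By semiconcavity, $\Delta u^\nu[m]\le C$ uniformly in $\nu$ and $m$. Therefore $\|m_n(t)\|_\infty\le e^{Ct}\|m_n(0)\|_\infty$. The curves $m_n$ are also equi-Lipschitz. A subsequence converges to some $m$, both locally uniformly in $\mathbf d_1$ and weakly-$*$ in $L^\infty_{\rm loc}$. The equi-semiconcave functions $u^{\nu_n}[m_n(t)]$ converge uniformly to $u[m(t)]$, so their gradients converge boundedly a.e. We can thus pass to the limit in the equation. ∎

We say that a compact set $K\subset\mathbb R^n$ *traps* a vector field $f$ if, for some $\eta>0$, no $C^1$ curve that satisfies $|\dot\xi-f(\xi)|\le\eta$ whenever $\xi\in K$ can leave $K$. The second lemma shows that a small group of agents can integrate any such field and impose a corresponding hill on everybody else.

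**Lemma 3.6.** *Let $d\ge2$, let $K$ trap a continuous field $f$, and let $(U_\xi)_{\xi\in K}$ be hills depending continuously on $\xi$ in $C^3$. Let $\eta>0$ and $\beta\in(0,1)$. Then there exist:*

- *a coupling $F$ satisfying **(F)** and **(M)**, and numbers $\theta,\nu_0>0$;*
- *finitely many masses $\beta_j>0$ with sum $\beta$;*
- *disjoint open balls $D_j(\xi_0)\subset B_\rho$, with fixed radii and with centers continuous in $\xi_0\in K$,*

*such that the following holds. To each $\xi_0\in K$ and each $\nu$-solution $m$, with $0\le\nu\le\nu_0$, corresponds a $C^1$ curve $\xi$ starting at $\xi_0$. It depends continuously on $(\xi_0,m)$, locally uniformly in time. If*
$$
m_0(D_j(\xi_0))\ge\beta_j-\theta\quad\forall j,\qquad m(t)(B_\rho)\le\beta+\theta\quad\forall t\in[0,T],\tag{3.2}
$$
*then for $t\in[0,T]$, wherever the gradient exists,*
$$
\xi(t)\in K,\qquad|\dot\xi-f(\xi)|\le\eta,\qquad|Du^\nu[m(t)]-DU_{\xi(t)}|\le\eta\ \text{ on }\{|x|\ge3\rho\}.\tag{3.3}
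$$

*Proof.* We may assume that $\eta$ is small enough for the trapping property.

*Step 1: the rooms.* A room is a ball $B(c_j,R_j)$ together with a mass $\beta_j$. We place the rooms so that the closed balls of triple radius are disjoint and lie in $B_\rho\setminus\{0\}$. Near room $j$ we use the coordinate $z=(x-c_j)/R_j$. Fix $\chi\in C_c^\infty(B_1;[0,1])$ with $\chi=1$ on $B_{1/2}$, and write
$$
\langle g\rangle_j=\beta_j^{-1}\int\chi(z)g(z)\,m(dx).
$$

Let $\sigma_0$ be given by Proposition 2.3 for the accuracy $\eta/2$. A fine partition of unity gives points $\xi_1,\dots,\xi_L\in K$ and a smooth map $p:\mathbb R^n\to[0,1]^L$ such that, with $E_l=\frac12|DU_{\xi_l}|^2$, the first inequality below holds for all $\xi\in K$:
$$
\Big\|\sum_lp_l(\xi)E_l-\tfrac12|DU_\xi|^2\Big\|_{C^2}\le\frac{\sigma_0}3,\qquad\sum_l\|E_l\|_{C^2}\big(4\sqrt{\kappa_*}+\kappa_*^2\|E_l\|_\infty\big)\le\frac{\sigma_0}3.\tag{3.4}
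$$
We choose $\kappa_*>0$ so that the second one holds, and also smaller than a constant depending only on $d$.

Place $L$ *output rooms*, each of mass $\beta/(2L)$. With $z$ the coordinate of the $l$-th one, set
$$
\Theta_l=\kappa_*E_l+\frac{\chi(z)S(z)}{\kappa_*\beta_l},\qquad S(z)=\sqrt{(z_1/\kappa_*)^2+\kappa_*}.
$$
Let $\sigma_1$ be given by Proposition 2.4 for the accuracy $\kappa_*^2$. Choose $\Lambda$ so large that:

- $4\sup_K|Dp|\,(\sup_K|f|+\eta)\le\Lambda\kappa_*$;
- for all $m$ and $l$, the function $(\Lambda R_l)^{-2}\Theta_l\int\Theta_l\,dm$ has $C^1$ norm in $z$ at most $\sigma_1/2$ on $\{|z|\le2\}$.

By the Stone-Weierstrass theorem, there is a finite sum
$$
G(\xi)=(G^1,G^2)(\xi)=\sum_iC_i\cos(\omega_i\cdot\xi+\vartheta_i),\qquad C_i\in\mathbb R^n\times\mathbb R^L,
$$
such that
$$
\big|G^1(\xi)-\xi-2f(\xi)/\Lambda\big|\le\eta/\Lambda,\qquad|G^2(\xi)-p(\xi)|\le\kappa_*/4\qquad\text{on }K.\tag{3.5}
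$$
Add one *inner room* for each index $i$ and one *clock room*, numbered $0$. Share the remaining mass $\beta/2$ among them. The index $j$ runs over all rooms.

It remains to choose $\kappa,\lambda,\delta,\theta,\nu_0$, in this order, with $\lambda$ large and the others small. In a symbol $O(\cdot)$ involving one of these parameters, the constant may depend on the earlier choices only. Constants $C_d$ depend only on $d$.

*Step 2: the coupling.* Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto the plane of the first two basis vectors $e_1,e_2$, and let $J$ be the rotation by $\pi/2$ in this plane. For $\zeta=(\xi,o)\in\mathbb R^n\times\mathbb R^L$, define for the clock, inner and output rooms respectively
$$
A_0\zeta=0,\qquad A_i\zeta=\kappa(\omega_i\cdot\xi)e_1,\qquad A_l\zeta=\kappa_*o_le_1 .
$$
Set
$$
y(m)=\langle\Pi z\rangle_0,\qquad H(m)=\sum_iC_i\langle\cos(z_1/\kappa+\vartheta_i)\rangle_i,\qquad q_j(m)=\kappa^{-2}Jy+y+A_jH.
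$$
The door of room $j$ will be $\hat q_j(m)$.

We have $q_j(m)=\int\psi_j\,dm$, where $\psi_j$ is smooth and supported in the rooms. Choose a smooth $\psi_j^0\ge|\psi_j|$, also supported in the rooms, and let $a_j(m)=\int\psi_j^0\,dm\ge|q_j(m)|$. Using the coordinate of room $j$, define
$$
\Psi_j=\delta\,(\psi^0_j,\psi_j)+\delta^{-1}\lambda(\Lambda R_j)^2\,W(|z|)\,(1,-\hat z)\in\mathbb R^{1+d}.
$$
Let $V_0(x)=\sum_{r=1}^d\sin^2(\pi x_r)$, and let $\Gamma$ be the heat kernel of $\mathbb T^d$ at time 1. Let $\chi_*\ge0$ be smooth, equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. We take
$$
V(x)=\delta^2V_0(x)+\sum_j\tfrac12(\Lambda R_j)^2\chi_*\big(|x-c_j|/R_j\big),
$$
$$
k(x,x')=\sum_j\Psi_j(x)\cdot\Psi_j(x')+\sum_l\Theta_l(x)\Theta_l(x')+\delta^2V_0(x)V_0(x')\Gamma(x-x').
$$

The $\Psi_j$ take values in the cone $\{(a,v):a\ge|v|\}$, in which all scalar products are nonnegative. Hence $k\ge0$, and **(F)** holds. Each term of $k$ is symmetric and positive semidefinite. Since $\Gamma$ has positive Fourier coefficients, the quadratic form of the last term vanishes only on multiples of $\delta_0$. This gives **(M)**.

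*Step 3: the curve $\xi$.* We use the fast time $s=\Lambda t$ and denote $d/ds$ by a prime. Define $\zeta=(\xi,o)$ by
$$
\zeta'=\tfrac12\big(H(m)-\zeta\big),\qquad\zeta(0)=(\xi_0,p(\xi_0)).
$$
This curve has the required continuous dependence, and it is bounded independently of $\kappa$. Let
$$
D_0=\{|z-\kappa^2e_1|<\kappa^3\},\qquad D_j=\{|z-A_j\zeta(0)|<\kappa^3\}\quad(j\ne0).
$$
The agents starting in $D_j$ are the *leaders* of room $j$. Put $\kappa_j=\kappa_*$ for output rooms and $\kappa_j=\kappa$ otherwise.

We claim that, under (3.2), for $s\le\Lambda T$ and every leader $z(s)$ of every room $j$,
$$
\kappa^2/2\le|y|\le2\kappa^2,\qquad|z|\le1/4,\qquad|z-A_j\zeta|\le\kappa_j^{3/2}.\tag{3.6}
$$
These inequalities hold with a margin at $s=0$, and all speeds are bounded. It is therefore enough to assume (3.6) on an interval $[0,s_1]$, and to prove there both (3.3) and (3.6) with a margin.

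By (3.2) and (3.6), the leaders of room $j$ have mass $\beta_j+O(\theta)$, and the other agents in $B_\rho$ have mass $O(\theta)$. Thus, up to $O(\theta)$, $\langle g\rangle_j$ is the mean of $g$ over the leaders. In particular,
$$
H=(H^1,H^2)=G(\xi)+O(\sqrt\kappa).
$$
Since $\dot\xi=\Lambda(H^1-\xi)/2$, (3.5) gives $|\dot\xi-f(\xi)|\le\eta$ whenever $\xi\in K$. Hence $\xi$ stays in $K$.

Next, $|H^2-p(\xi)|\le\kappa_*/2$ and
$$
(o-p(\xi))'=-\tfrac12(o-p(\xi))+\tfrac12(H^2-p(\xi))-\Lambda^{-1}Dp(\xi)\dot\xi .
$$
By the choice of $\Lambda$, we get $|o-p(\xi)|\le\kappa_*$. Together with (3.6), this gives in each output room
$$
|\langle S\rangle_l-p_l(\xi)|\le4\sqrt{\kappa_*},\qquad|z|\le2\kappa_*,\qquad|A_lH|\le2\kappa_*.\tag{3.7}
$$
In the other rooms, $|z|+|A_jH|=O(\kappa)$. This improves the second inequality in (3.6), and it shows that $|q_j|\ge1/4$ for all $j$.

*Step 4: the drift.* The walls $\{1<|z|<2\}$ carry mass $O(\theta)$. For $\theta$ small, expanding $k$ gives, in the $C^2$ norm,
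$$
F(\cdot,m)=\sum_j(\Lambda R_j)^2\Big[\tfrac12\chi_*(|z|)+\lambda W(|z|)(a_j-q_j\cdot\hat z)\Big]+\sum_l\Theta_l\int\Theta_l\,dm+O(\delta^2).\tag{3.8}
$$
Consider $\overline B_\rho$ with the balls $B(c_j,3R_j)$ removed. This set contains $0$, it is connected because $d\ge2$, and $F=O(\delta^2)$ on it. Hence $u[m]=O(\delta)$ on it.

Outside $B_\rho$, formula (3.8) reads
$$
F(\cdot,m)=\sum_lE_l\Big(\langle S\rangle_l+\kappa_*^2\int E_l\,dm\Big)+O(\delta^2).
$$
By (3.4) and (3.7), Proposition 2.3 applies with $U=U_{\xi(t)}$. For $\nu_0$ small, this completes (3.3).

On the sphere $|z|=2$ around room $j$ we have
$$
u[m]=\Lambda R_j^2\int_2^3\sqrt{\chi_*(r)}\,dr+O(\delta).
$$
Indeed, a radial path gives the upper bound, and $F\ge V$ gives the lower bound.

We now apply Proposition 2.4 in the variable $z$, to $\Phi=F/(\Lambda R_j)^2$ and to the solution $u[m]/(\Lambda R_j^2)$. By (3.8) and the choice of $\Lambda$, its hypotheses hold for $\lambda$ large and $\delta$ small. The accuracy is $\kappa_*^2$ in the output rooms. In the other rooms all the $\Theta_l$ vanish, so we can require the accuracy $\kappa^3$. For $\nu_0$ small, the leaders therefore satisfy a.e.
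$$
|z'-P_{q_j}(z)|\le\begin{cases}2\kappa_*^2&\text{in output rooms},\\ 2\kappa^3&\text{in the other rooms}.\end{cases}\tag{3.9}
$$
Also, every agent in $\operatorname{supp}\chi$ has $|z'|\le2$. Hence $H'=O(1/\kappa)$, and agents other than leaders contribute $O(\theta)$ to $y'$.

*Step 5: the clock.* Let
$$
e=\hat q_0=\frac{J\hat y+\kappa^2\hat y}{\sqrt{1+\kappa^4}}.
$$
The leaders of the clock room have $|z|\le\kappa^{3/2}$. By (3.9) and Taylor's formula, they satisfy $z'=e-(I-e\otimes e)z+O(\kappa^3)$. Averaging over them,
$$
y'=e-(I-e\otimes e)y+O(\kappa^3).
$$
The radial component of this equation is $|y|'=\kappa^2-|y|+O(\kappa^3)$. Since $|y(0)|=\kappa^2+O(\kappa^3)$, we obtain
$$
|y|=\kappa^2+O(\kappa^3),\qquad|q_0|=1+O(\kappa).
$$
This improves the first inequality in (3.6).

Let $\phi$ be the polar angle of $e$, which differs from that of $y$ by a constant. The angular component of the equation gives $|y|\phi'=1+O(\kappa^2)$. As a function of $\phi$, the matrix $e\otimes e-\Pi/2$ has zero mean, so it has a periodic primitive $Q_0$. With $Q=|y|\,Q_0(\phi)$, we get
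$$
|y|+|y'-e|+|Q|+|Q'-e\otimes e+\Pi/2|=O(\kappa^2).\tag{3.10}
$$

*Step 6: averaging in time.* Let $v=A_jH$, so that $q_j=(1+O(\kappa))e+v$. Taylor's formula gives
$$
\big|P_{q_j}(z)-e+(I-e\otimes e)(z-v)\big|\le C_d(|z|^2+|v|^2)+O(\kappa)|v|.
$$
Denote by $\mathcal E_j$ any term bounded by $C_d\kappa_*^2+O(\kappa)$ in an output room, and by $O(\kappa^2)$ in the other rooms. By (3.9), every leader satisfies
$$
z'=e-(I-e\otimes e)(z-v)+\mathcal E_j.
$$
We have $v'=O(1/\kappa)$ in output rooms and $v'=O(1)$ in the others, so $Q(z'-v')=\mathcal E_j$. Since $A_j\zeta$ and $v$ are multiples of $e_1$, we also have $(A_j\zeta)'=-(I-\Pi/2)(A_j\zeta-v)$.

Set $Z=z-y-Q(z-v)-A_j\zeta$. By (3.10),
$$
Z'=-(I-\Pi/2)Z+\mathcal E_j,\qquad Z(0)=O(\kappa^2).
$$
As $I-\Pi/2\ge\frac12I$, it follows that $Z=\mathcal E_j$ uniformly in time, and then $z-A_j\zeta=\mathcal E_j$. For $\kappa_*$ and then $\kappa$ small, this is at most $\kappa_j^{3/2}/2$. The last inequality in (3.6) is improved, and the proof is complete. ∎

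*Proof of Theorem 3.1.* It suffices to prove the statement for small $\varepsilon$, with $C_d\varepsilon$ in place of $\varepsilon$.

*Step 1: discretization.* Fix a step $h\le\varepsilon$ that divides a period of $\mu_*$. Fix $N\ge1/\varepsilon$ so large that every probability measure is within $\varepsilon$ of an empirical measure of $N$ points. Choose pairwise disjoint finite $\varepsilon$-nets $\Sigma_1,\dots,\Sigma_N$ of $\mathbb T^d$, none containing $0$. A *configuration* is an element of $\Sigma_1\times\dots\times\Sigma_N$, and an *instruction* is an ordered pair of configurations. There are finitely many instructions.

Given $\mu\in\mathcal C$, approximate each $\mu(kh)$ by an empirical measure, and label the points successively by optimal matchings. Then replace the $j$-th point by a nearest point of $\Sigma_j$. We obtain configurations $\mathbf x^k=(x^k_j)_j$ with
$$
\mathbf d_1\Big(\frac1N\sum_j\delta_{x_j^k},\,\mu(kh)\Big)\le2\varepsilon,\qquad\frac1N\sum_j|x_j^{k+1}-x_j^k|\le5\varepsilon.\tag{3.11}
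$$
For $\mu_*$ we make these choices periodically. One period then permutes the labels, so the resulting sequence $\mathbf x_*^k$ is periodic, possibly with a longer period.

*Step 2: the hills.* For each $j$ and all $x,\tilde x\in\Sigma_j$, choose a smooth unit speed path of positive length from $x$ to $\tilde x$ that avoids $0$ and the other nets. This is possible since $d\ge2$. Fix $\rho\le\varepsilon$ such that each path stays at distance more than $5\rho$ from the points it avoids.

Let $\omega(t)=\exp(-1/(1-t^2))$ for $|t|<1$, extended by zero, and pick $t_*\in(0,1)$ with $\omega''(t_*)>0$. For $x=(x_1,x')\in\mathbb R^d$, set
$$
U_*(x)=\frac{1}{|\omega'(t_*)|}\,\omega\Big(\big|\big(t_*+x_1-|x'|^2/t_*,\ x'\big)\big|\Big).
$$
This is a radial bump composed with a diffeomorphism of $\mathbb R^d$. The argument of $\omega$ equals $t_*+x_1-|x'|^2/(2t_*)+O(|x|^3)$. Hence $DU_*(0)=-e_1$, and $D^2U_*\ge cI$ on $B_{r_*}$ for some $c,r_*>0$.

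Let $\gamma$ be one of the paths, and let $R(\cdot)$ be a smooth family of rotations with $Re_1=\gamma'$. Let $\varsigma(\varphi)$ be a smooth nondecreasing reparametrization of its domain, constant near both ends. Consider
$$
U(\varphi,x)=\varsigma'(\varphi)\,\ell\,U_*\Big(R(\varsigma)^{-1}\,\frac{x-\gamma(\varsigma)}{\ell}\Big).
$$
For $\ell$ small, $U(\varphi,\cdot)$ is a hill supported within distance $\rho$ of the path. The curve $\gamma(\varsigma(\varphi))$ solves $dx/d\varphi=-DU$. Within distance $r:=r_*\ell\le\rho$, it attracts the other solutions at the rate $c\varsigma'/\ell$. We fix $\ell$ so small that, along each of the paths, the distance to this curve is divided by at least 4.

For an instruction $\iota=(\mathbf x,\tilde{\mathbf x})$, perform these motions for $j=1,\dots,N$, one after the other, during $0<\varphi<1/2$. This gives a smooth family of hills $U^\iota(\varphi,\cdot)$, which we take to be zero on $[1/2,1]$ and 1-periodic in $\varphi$. Its flow carries each $B(x_j,r)$ into $B(\tilde x_j,r/4)$, along a central curve $y_j(\varphi)$. At most one ball moves at a time.

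*Step 3: the differential equation.* Consider intervals $I_i=[3i,3i+1]$, $1\le i\le i_{\max}$, each labelled by an instruction $\iota(i)$. We take one *free* interval for every instruction, and one *cyclic* interval for each term $(\mathbf x_*^k,\mathbf x_*^{k+1})$ in a period of $\mathbf x_*^k$. Let $\bar b=3i_{\max}+2$. Choose a smooth $g:\mathbb R\to[0,\bar b]$ such that:

- on each free interval, $g$ takes both values $0$ and $\bar b$;
- on each cyclic interval, $g$ equals the midpoint of the next cyclic interval.

Let $\xi=(w,a,b)$ range over $K=\{1/2\le|w|\le2\}\times[-\bar b,\bar b]^2\subset\mathbb R^4$, and write $w=|w|(\cos2\pi\varphi,\sin2\pi\varphi)$. Let $\chi_1,\chi_2\ge0$ be nonzero smooth 1-periodic functions, supported modulo 1 in $(0,1/2)$ and $(1/2,1)$ respectively. For a large $M$, define $f$ by
$$
\begin{aligned}
h\dot w&=2\pi Jw+(1-|w|^2)w,\\
h\dot a&=M\chi_1(\varphi)(g(b)-a)-a/M,\\
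h\dot b&=M\chi_2(\varphi)(a-b)-b/M.
\end{aligned}
$$
The field points strictly inwards on every face of $K$, so $K$ traps $f$.

Suppose that $|\dot\xi-f(\xi)|\le\eta$ and $\varphi(0)=0$. Then $h\dot\varphi=1+O(\eta)$. Let $t_k$ be the time at which $\varphi=k$, and put $b_k=b(t_k)$. While $k\le\varphi\le k+1/2$, the variable $b$ changes by at most $\bar b/M+O(\eta)$, and $a$ relaxes to $g(b)$ at the rate $M\chi_1$. In the next half period, $a$ is almost constant and $b$ relaxes to $a$. Choosing $M$ large and then $\eta$ small, we obtain
$$
|b-b_k|\le\tfrac12\ \text{ for }k\le\varphi\le k+\tfrac12,\qquad|b_{k+1}-g(b_k)|\le\tfrac12.\tag{3.12}
$$

Take smooth functions $\varpi_i\ge0$ with disjoint supports and with $\varpi_i=1$ on $[3i-\frac12,3i+\frac32]$. Then
$$
U_\xi=h^{-1}\sum_i\varpi_i(b)\,U^{\iota(i)}(\varphi,\cdot)
$$
is a hill for each $\xi\in K$. By (3.12), if $b_k\in I_i$, then $U_{\xi(t)}=h^{-1}U^{\iota(i)}(\varphi(t),\cdot)$ on $[t_k,t_{k+1}]$.

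Let $F$ be given by Lemma 3.6 for these data, with $\beta=\varepsilon$ and $\eta$ small. We may assume $\theta\le\varepsilon$. None of these choices depends on $\mu$.

*Step 4: execution of the instructions.* Let $\mathbf x^k$ satisfy (3.11), let $\xi_0=((1,0),0,b_0)$, and let $m$ be a $\nu$-solution, $0\le\nu\le\nu_0$, such that
$$
m_0(D_j(\xi_0))>\beta_j-\theta\ \text{ for all rooms }j,\qquad m_0(B(x_j^0,r))>\frac{1-\beta-\theta}N\ \text{ for }j=1,\dots,N.\tag{3.13}
$$
The agents starting in $B(x_j^0,r)$ are the *followers* of group $j$. As long as all followers stay outside $B_\rho$, (3.2) holds, and hence so does (3.3).

Assume that this is the case up to $t_k$, and that each group $j$ is then in $B(x_j^k,r)$. Assume also that $b_k$ lies in an interval labelled $\iota=(\mathbf x^k,\mathbf x^{k+1})$. On $[t_k,t_{k+1}]$, as long as all followers remain in $\{|x|\ge3\rho\}$, they satisfy
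$$
dX/d\varphi=-DU^\iota(\varphi,X)+O(\eta).
$$
By Gronwall's lemma, for $\eta$ small they stay within $r/2$ of the exact trajectories. Thus they stay within $2r$ of $y_j(\varphi)$, and in particular in $\{|x|>3\rho\}$. By continuation, (3.3) holds up to $t_{k+1}$, and group $j$ is then in $B(x_j^{k+1},r)$.

During this step, all but one of the points $y_j(\varphi)$ are equal to $x_j^k$ or $x_j^{k+1}$. By (3.11) and (3.13),
$$
\mathbf d_1\big(m(t),\mu(h\varphi(t))\big)\le\sqrt d\,(\beta+\theta+1/N)+2r+7\varepsilon+h\le C_d\varepsilon .
$$
Consequently, if for every $k$ the number $b_k$ lies in an interval labelled $(\mathbf x^k,\mathbf x^{k+1})$, then $m$ $C_d\varepsilon$-shadows $\mu$, with $\tau=h\varphi$.

*Step 5: proof of ii).* Take $\mathbf x^k=\mathbf x_*^k$, and take $b_0$ in the first cyclic interval. By (3.12), the $b_k$ run through the cyclic intervals in order. Conditions (3.13) are strict lower bounds on the masses of disjoint open sets, and they define a nonempty open set $\mathcal O$. Step 4 with $\nu=0$ proves ii).

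*Step 6: proof of i).* Given $\mu\in\mathcal C$, let $I^k$ be the free interval labelled $(\mathbf x^k,\mathbf x^{k+1})$. For $b_0\in I^0$, let $m_0^{b_0}$ be a sum of smooth bumps, with mass $\beta_j$ in each $D_j(\xi_0)$ and mass $(1-\beta)/N$ in each $B(x_j^0,r)$. We use translates of fixed bumps, so that $m_0^{b_0}$ is continuous in $b_0$ and uniformly bounded.

Fix $\nu\in(0,\nu_0]$ and consider the $\nu$-solutions with these data. We construct nested compact intervals $I^0=S_0\supset S_1\supset\cdots$ such that $b_0\mapsto b_k$ maps $S_k$ onto $I^k$.

Suppose that $S_0,\dots,S_k$ have been constructed. For $b_0\in S_k$, Step 4 shows that (3.3) holds up to $t_{k+1}$. By Lemmas 3.5 and 3.6, $\xi$ depends continuously on $b_0$. Since $\dot\varphi$ is bounded below by a positive constant, $t_{k+1}$ and $b_{k+1}$ are continuous on $S_k$ as well. By (3.12), $b_{k+1}$ takes on $S_k$ a value at most $1/2$ and a value at least $\bar b-1/2$. Hence some compact subinterval $S_{k+1}$ is mapped onto $I^{k+1}$.

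For $b_0\in\bigcap_kS_k$, Step 4 shows that the $\nu$-solution $C_d\varepsilon$-shadows $\mu$. Finally, let $\nu\to0$. Along a subsequence, the parameters $b_0$ converge and the equi-Lipschitz time changes converge locally uniformly. By Lemma 3.5, the $\nu$-solutions converge to a solution of (1.1), whose initial density is again a sum of smooth bumps. The inequalities that define shadowing pass to the limit, and i) follows. ∎
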